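\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{\bf Weighted mixed $\ell_2/\ell_p$ minimization under block $p$-RIP of arbitrarily low order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}: We ask how low the order of the block $p$-restricted isometry property (RIP) can be if weighted mixed $\ell_2/\ell_p$ $(0<p\le 1)$ minimization is to recover block $k$-sparse signals. The guarantee of Zhou and Yu needs order at least $3k$. We show that every order $s\ge 2$ can be used. For $\log^2k\lesssim s\le k$, the condition $\delta_s\lesssim (s/k)^{3(2-p)/(4-p)}$ ensures stable and robust recovery. This condition and our noise constant are both optimal up to factors that do not depend on $s$ and $k$. The condition is met by matrices that violate the earlier one at every order.\\
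{\bf Keywords}: Compressive sensing; Restricted $p$-isometry; Block sparsity; Prior support information; Optimal exponent.

\section{Introduction}

Compressive sensing seeks a structured signal $x\in\R^N$ from measurements $y\in\R^m$ with $\|y-Ax\|_2\le\varepsilon$, where $m$ is much smaller than $N$. We consider signals that have a block structure and come with an estimate of their support.

In the block model \cite{em}, $N=nd$ and $x$ consists of consecutive blocks $x[1],\dots,x[n]\in\R^d$. It is block $k$-sparse if at most $k$ blocks are nonzero. We write $\|x\|_{2,p}^p=\sum_i\|x[i]\|_2^p$, and $x_T$ for the vector that keeps the blocks indexed by $T$ and vanishes elsewhere. Let $x^k$ be a best block $k$-sparse approximation of $x$, and let $T_0$ be its block support.

Prior information is described, as in \cite{fmsy}, by a set $\tilde T\subset\{1,\dots,n\}$ with $|\tilde T|=\rho k$ and $|\tilde T\cap T_0|=\alpha\rho k$. For $0<p\le1$ and $0\le\omega\le1$, the decoder is
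\begin{align}
\min_z\sum_{i=1}^n w_i\|z[i]\|_2^p\quad\text{subject to }\|y-Az\|_2\le\varepsilon,\qquad
w_i=\begin{cases}\omega,&i\in\tilde T,\\ 1,&i\notin\tilde T.\end{cases}\label{min}
\end{align}
Zhou and Yu \cite[Theorem 1]{zy} analysed it through the constants $\delta_s$ of Definition 1 below, which compare $\|Ax\|_p^p$ with $\|x\|_2^p$. Extending \cite{cs,wwx}, they proved stable and robust recovery when
\begin{align}
\gamma(1+\delta_{ak})<a^{1-p/2}(1-\delta_{(a+1)k}),\qquad \gamma=\omega+(1-\omega)(1+\rho-2\alpha\rho)^{1-p/2},\label{old}
\end{align}
for an integer $a>1$ with $a\ge(1-\alpha)\rho$. The order is thus at least $3k$. The other guarantees of this type that we know, including the $p=1$ condition of Cai and Zhang \cite{rop}, also use an order above the sparsity.

The classical RIP, defined through $\|Ax\|_2^2$, has no such restriction. At order $tk$, its sharp threshold for $\ell_1$ minimization is $\sqrt{(t-1)/t}$ for $t\ge4/3$ \cite{cz} and $t/(4-t)$ for $0<t<4/3$ \cite{zl}. Ge, Chen and Ng \cite{gcn1,gcn2,gcn3} obtained classical RIP bounds for weighted $\ell_p$ minimization for all $t>0$. The low-order results \cite{zl,gcn2} are the closest earlier work to ours. They rest on identities for quadratic forms, which $\|Ax\|_p^p$ does not satisfy.

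This paper develops the low-order theory for the block $p$-RIP, and it makes three contributions. First, we prove the error bound of \cite{zy} under a condition of any order $s\ge2$. Second, for $\log^2k\lesssim s\le k/2$ we determine the best possible condition up to a constant factor. The threshold for $\delta_s$ is of order $(s/k)^\theta$, where
\begin{align}
\theta=\frac{3(2-p)}{4-p}\in[1,3/2).\label{theta}
\end{align}
It is linear in $s/k$, like the classical threshold, only when $p=1$. Third, we find the optimal order of the noise constant, and we construct matrices that satisfy our condition but violate (\ref{old}) for every $a$.

Section 2 states the recovery theorem and reduces it to a width inequality. Section 3 proves that inequality. Section 4 shows that the results are sharp, and Section 5 lists what remains open.

\section{Block $p$-RIP of Low Order}

We first recall the constants in which the conditions are expressed.

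\begin{definition}[\cite{cs,wwx,zy}]
The block $p$-restricted isometry constant $\delta_s$ of $A\in\R^{m\times N}$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|x\|_2^p\le\|Ax\|_p^p\le(1+\delta)\|x\|_2^p
\]
for every block $s$-sparse $x\in\R^N$.
\end{definition}

With $\gamma$ as in (\ref{old}), put
\[
K=(2+2\gamma)^{2/(2-p)}k,\qquad
\sigma=\omega\|x-x^k\|_{2,p}^p+(1-\omega)\|x_{\tilde T^c\cap T_0^c}\|_{2,p}^p .
\]
We always have $K\ge 2k$. If $\gamma\le1$, for instance if $\alpha\ge1/2$ or $\omega=1$, then $K\le16k$.

\begin{theorem}
There are absolute constants $c_0,c_1,C_0>0$, and constants $c(p),C(p)>0$ depending only on $p$, for which the following holds. Let $s$ be an integer with $2\le s\le K$, and put $\tau=s/K$. Suppose that either
\begin{align}
\Delta:=\delta_s+e^{-c_1\sqrt s}\le c_0\,p\,\tau^{\theta}\label{A}
\end{align}
or
\begin{align}
\delta_s\le c(p)\,\tau^{6/p}.\label{B}
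\end{align}
If $\|y-Ax\|_2\le\varepsilon$, then every solution $x^\sharp$ of (\ref{min}) satisfies
\begin{align}
\|x^\sharp-x\|_2\le C_1\frac{\sigma^{1/p}}{k^{1/p-1/2}}+C_2\varepsilon.\label{err}
\end{align}
Here $C_1=(2/(1+\gamma))^{1/p}$ and $C_2=2\Gamma^{1/p}m^{1/p-1/2}$, where
\begin{align}
\Gamma=\frac{C_0}{p}\Big(1+\frac{\Delta}{p\tau^2}\Big)^{1-p/2}\ \text{ under (\ref{A})},\qquad
\Gamma=C(p)\tau^{-3/p}\ \text{ under (\ref{B})}.\label{Gamma}
\end{align}
\end{theorem}

\noindent
{\bf Remark 1.} The decoder and the form of (\ref{err}) are those of \cite{zy}. The order $s$ may now be far below $k$, and $C_1\le2^{1/p}$ however small $s$ is.\\

\noindent
{\bf Remark 2.} Condition (\ref{A}) is the main result. Its exponential term is negligible once $s$ exceeds a large multiple of $\log^2(2/(p\tau))$. For $s=tk$ with $t$ fixed, this holds for all large $k$. Condition (\ref{B}) covers the remaining orders down to $s=2$, and we do not claim that its exponent is optimal.\\

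\noindent
{\bf Remark 3.} We have not optimized $c_0$, and at orders $3k$ and above (\ref{old}) allows larger constants. However, Theorem 1 cannot be derived by passing from order $s$ to a high order and applying (\ref{old}). Theorem 3(iii) shows that (\ref{A}) admits matrices for which no choice of $a$ works.\\

\noindent
{\bf Proof.} Put $h=x^\sharp-x$, and note that $\sigma=\sum_{i\notin T_0}w_i\|x[i]\|_2^p$. As in \cite{fmsy,zy}, minimality of $x^\sharp$ and the triangle inequality for $\|\cdot\|_2^p$ give
\[
\sum_{i\notin T_0}w_i\|h[i]\|_2^p\le\sum_{i\in T_0}w_i\|h[i]\|_2^p+2\sigma .
\]
Add $\|h_{T_0}\|_{2,p}^p+(1-\omega)\|h_{\tilde T\setminus T_0}\|_{2,p}^p$ to both sides. Since $|T_0\triangle\tilde T|\le(1+\rho-2\alpha\rho)k$, H\"older's inequality yields
\begin{align*}
\|h\|_{2,p}^p&\le(1+\omega)\|h_{T_0}\|_{2,p}^p+(1-\omega)\|h_{T_0\triangle\tilde T}\|_{2,p}^p+2\sigma\\
&\le(1+\gamma)k^{1-p/2}\|h\|_2^p+2\sigma=\tfrac12K^{1-p/2}\|h\|_2^p+2\sigma .
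\end{align*}
If $\|h\|_{2,p}^p>K^{1-p/2}\|h\|_2^p$, it follows that $\|h\|_2^p\le4\sigma K^{p/2-1}=C_1^p\sigma k^{p/2-1}$. Otherwise Theorem 2 below gives
\[
\|h\|_2^p\le\Gamma\|Ah\|_p^p\le\Gamma m^{1-p/2}\|Ah\|_2^p\le\Gamma m^{1-p/2}(2\varepsilon)^p .
\]
In both cases (\ref{err}) holds. \hfill$\Box$\\

When $K\le 16k$ we have $\tau^\theta\ge(s/k)^\theta/64$, so the noiseless case takes the following form.

\begin{cor}
There are absolute constants $c,C>0$ such that the following holds. Let $\gamma\le1$, let $C\log^2(2k/p)\le s\le k$, and suppose that $\delta_s\le c\,p\,(s/k)^\theta$. If $x$ is block $k$-sparse and $y=Ax$, then $x$ is the only solution of (\ref{min}) with $\varepsilon=0$.
\end{cor}

\section{From Block $p$-RIP to Robust Width}

The inequality used above is a block $\ell_p$ form of the robust width property of Cahill and Mixon \cite{cm}; see also \cite{zy2}.

\begin{theorem}
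Let $2\le s\le K$ and $\tau=s/K$. Assume (\ref{A}) or (\ref{B}), and let $\Gamma$ be given by (\ref{Gamma}). Then
\[
\|h\|_2^p\le\Gamma\|Ah\|_p^p\qquad\text{whenever}\qquad\|h\|_{2,p}^p\le K^{1-p/2}\|h\|_2^p .
\]
\end{theorem}

\noindent
{\bf Remark 4.} In particular, $Ah=0$ implies $k^{1-p/2}\|h\|_2^p\le\|h\|_{2,p}^p/(2+2\gamma)$. By H\"older's inequality, such an $h$ satisfies
\[
\omega\|h_T\|_{2,p}^p+(1-\omega)\|h_S\|_{2,p}^p\le\frac{\gamma}{1+2\gamma}\|h_{T^c}\|_{2,p}^p
\]
for $|T|\le k$ and $|S|\le(1+\rho-2\alpha\rho)k$. This is the weighted block $p$-null space property of \cite{zy}.\\

\noindent
{\bf Remark 5.} The proof borrows two classical ideas. Testing $A$ on a sparse random vector whose mean is a multiple of $h$ is Maurey's empirical method, which was applied to quadratic forms in \cite{ol,lm}. The integral representation (\ref{levy}) is standard in the study of subspaces of $L_p$ \cite{bdk}. The view of a row as a Gaussian part, a drift and a few large entries was suggested by Kallenberg's description of processes with exchangeable increments \cite{ka}, though we use no result from that paper.

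\subsection{Proof under condition (\ref{A})}

In this subsection $c$ and $C$ are positive absolute constants, independent of $p$, that may change from line to line. We write $\asymp$ for equivalence up to such constants. Throughout the paper, $G$ is a standard normal variable.

We take $c_0\le1/2$, so that $\delta_s\le1/2$. The claim is then trivial if $n\le s$ or $h=0$, and we exclude these cases. Scale $h$ so that $\|h\|_2^2=K$. Write $h=\sum_jh_j\mathbf e_j$, where $h_j=\|h[j]\|_2$ and $\mathbf e_j$ is a unit vector supported on block $j$. Let $B\in\R^{m\times n}$ have columns $A\mathbf e_j$ and rows $b_1,\dots,b_m$. Identify $h$ with $(h_j)\in\R^n$, so that $Ah$ becomes $Bh$. The matrix $B$ satisfies the inequalities of Definition 1, with $\delta=\delta_s$, on $s$-sparse vectors. Moreover,
\[
\sum_jh_j^2=K,\qquad\sum_jh_j^p\le K,\qquad\sum_jh_j\le K,
\]
where the last bound follows from the first two by H\"older's inequality. Put
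\[
\lambda_j=1_{\{j\le s\}}+\tau h_j+\tau h_j^p,\qquad\text{so that}\qquad\sum_j\lambda_j\le3s .
\]

Let $d\nu(r)=\kappa_pr^{-1-p}dr$ on $(0,\infty)$, with $\kappa_p$ chosen so that
\begin{align}
|y|^p=\int(1-\cos ry)\,d\nu(r)\qquad(y\in\R).\label{levy}
\end{align}
The integral $\kappa_p^{-1}=\int_0^\infty(1-\cos r)r^{-1-p}dr$ equals $1/p+O(1)$ and is bounded below, so $\kappa_p\asymp p$. Also $\E|G|^p\asymp1$. Let $g$ be a standard Gaussian vector in $\R^n$. For a function $F$ on $\R^n$, define
\[
\cL(F)=\sum_{i=1}^m\int F(rb_i)\,d\nu(r),\qquad
\cL_0(F)=\frac1{\E|G|^p}\int\E F(rg)\,d\nu(r).
\]
If a random vector $X$ has characteristic function $\phi$, then (\ref{levy}) and Tonelli's theorem give
\begin{align}
\cL(1-\mathrm{Re}\,\phi)=\E\|BX\|_p^p,\qquad\cL_0(1-\mathrm{Re}\,\phi)=\E\|X\|_2^p.\label{char}
\end{align}

We now build the test functions. Let $f_0(t)=\frac1{15\pi}(1+t^2)^{-2}$. It has integral $1/30$ and a finite second moment. The function
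\[
U(y)=\int(1-\cos ty)f_0(t)\,dt=\frac{1-(1+|y|)e^{-|y|}}{30}
\]
increases with $|y|$, and $U(y)\asymp\min(y^2,1)$. Fix an even smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and $0$ outside $(-1,1)$. Set
\[
Q(y)=\eta(1-\chi(y)),\qquad V(y)=\eta\,y\,\chi(y/4).
\]
By Fourier inversion,
\[
Q(y)=\int(1-\cos ty)f_1(t)\,dt,\qquad V(y)=\int\sin(ty)f_2(t)\,dt,
\]
where $f_1,f_2$ are real Schwartz functions, $f_1$ is even and $f_2$ is odd. Fix the absolute constant $\eta\in(0,1]$ so small that $|f_1|,|f_2|\le f_0/2$. For $\xi\in\R^n$ put
\[
u(\xi)=\sum_j\lambda_jU(\xi_j),\qquad q(\xi)=\sum_j\lambda_jQ(\xi_j),\qquad v(\xi)=\tau\sum_jh_jV(\xi_j).
\]
Then $0\le q\le u/2$. The three test functions are
\[
F_1=e^{-u}(1-\cos v),\qquad F_2=e^{-u}(1-\cos v)^2,\qquad F_3=e^{-u}(e^q-1).
\]
The function $v$ is a truncated version of $\eta\tau\langle\xi,h\rangle$. The functions $F_1$ and $F_2$ play the roles of its second and fourth moments, and $F_3$ controls what the truncation removes.

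\begin{lemma}
For $l=1,2,3$ we have $|\cL(F_l)-\cL_0(F_l)|\le C(\delta_s+e^{-cs})s^{p/2}$.
\end{lemma}

\noindent
{\bf Proof.} Recall that $(1-\cos v)^2=\frac32-2\cos v+\frac12\cos2v$. Hence each $F_l$ is a linear combination, with absolute coefficients, of the functions $1-\mathrm{Re}\,\phi$ for
\[
\phi\in\{e^{-u},\ e^{-u+iv},\ e^{-u+2iv},\ e^{-u+q}\}.
\]
Each such $\phi$ has the form $\exp\big(\sum_j\int(e^{it\xi_j}-1)\varrho_j(t)\,dt\big)$, where $\varrho_j$ is respectively
\[
\lambda_jf_0,\qquad\lambda_jf_0+\tau h_jf_2,\qquad\lambda_jf_0+2\tau h_jf_2,\qquad\lambda_j(f_0-f_1).
\]
In every case $0\le\varrho_j\le2\lambda_jf_0$. So $\phi$ is the characteristic function of a vector $X$ whose coordinates are independent compound Poisson variables with jump intensities $\varrho_j$. We have $|\E X_j|\le C\tau h_j$ and $\mathrm{Var}\,X_j\le C\lambda_j$. Therefore $\E\|X\|_2^2\le C(\tau^2K+s)\le Cs$.

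The total number $P$ of jumps is Poisson with mean at most $s/5$, and $X$ is $P$-sparse. Put $D=\big|\|BX\|_p^p-\|X\|_2^p\big|$. On $\{P\le s\}$ we have $D\le\delta_s\|X\|_2^p$, which contributes at most $C\delta_ss^{p/2}$ to $\E D$. In general $\|BX\|_p^p\le2\|X\|_p^p$, so $D\le2P(1+\|X\|_2)$. Furthermore,
\[
\E\big[P^21_{\{P>s\}}\big]\le Ce^{-s/2}\,\E e^P\le Ce^{-s/2+(e-1)s/5}\le Ce^{-cs}.
\]
The Cauchy--Schwarz inequality gives $\E[D1_{\{P>s\}}]\le Ce^{-cs}$. The lemma now follows from (\ref{char}). \hfill$\Box$

\begin{lemma}
We have
\[
\cL_0(F_1)\ge cp\tau s^{p/2},\qquad\cL_0(F_2)\le C(p\tau^2+e^{-cs})s^{p/2},\qquad\cL_0(F_3)\le Ce^{-c\sqrt s}.
\]
\end{lemma}

\noindent
{\bf Proof.} Evaluate all functions at $\xi=rg$, and put $\zeta=s\min(r^2,1)$. We have $\E e^{-U(rG)}\le1-\frac12\E U(rG)\le e^{-c\min(r^2,1)}$, and $\lambda_j\ge1$ for $j\le s$. Independence and Minkowski's inequality give
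\[
\E e^{-u}\le e^{-c\zeta},\qquad(\E u^2)^{1/2}\le C\zeta .
\]
The variable $v$ is a sum of independent symmetric terms, $\tau^2\sum_jh_j^2=\tau s$, and $|V(y)|\le\min(|y|,4)$. By the inequalities of Khintchine and Minkowski, $(\E v^8)^{1/4}\le C\tau\zeta$. For $r\le1$ we also have $\E v^2=\tau s\,\E V(rG)^2\ge c\tau\zeta$.

Since $F_1\ge v^2/2-v^4/24-uv^2/2$, we get $\E F_1\ge c\tau\zeta-C\tau\zeta^2$ for $r\le1$. Thus $\E F_1\ge c\tau sr^2$ for $r\le c/\sqrt s$. As $F_1\ge0$, integrating over this range proves the first bound.

By the Cauchy--Schwarz inequality,
\[
\E F_2\le(\E e^{-u})^{1/2}(\E v^8)^{1/2}\le C\tau^2\zeta^2e^{-c\zeta}.
\]
The $\nu$-integral over $(0,1)$ is at most $Cp\tau^2s^{p/2}$, by rescaling $r$ by $\sqrt s$. The integral over $[1,\infty)$ is at most $Ce^{-cs}$, because $\nu([1,\infty))\le C$.

Finally, $F_3\le qe^{q-u}\le qe^{-u/2}$ and $(\E q^2)^{1/2}\le3s\,\mathbb P(r|G|>1/2)^{1/2}$. Hence
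\[
\E F_3\le Cs\exp\Big(-\frac1{16r^2}-c\zeta\Big)\le Ce^{-c\sqrt s}\exp\Big(-\frac1{32r^2}\Big),
\]
where we used $r^{-2}+\zeta\ge\sqrt s$. The last factor has $\nu$-integral at most $C$. \hfill$\Box$\\

The next lemma bounds the truncation error. Put $J(\xi)=\tau\sum_jh_j|\xi_j|1_{\{|\xi_j|>2\}}$. Since $|V(y)-\eta y|\le|y|1_{\{|y|>2\}}$, we have
\begin{align}
|v(\xi)|\le\tau|\langle\xi,h\rangle|+J(\xi).\label{split}
\end{align}

\begin{lemma}
For $z\ge\tau$ we have $\cL\big(e^{-u}\min(J^2,z^2)\big)\le Cz^{2-p}\tau^{p-1}\cL(F_3)$.
\end{lemma}

\noindent
{\bf Proof.} We have $qe^{-u}\le F_3$. For fixed $\xi$, the function $r\mapsto e^{-u(r\xi)}$ is nonincreasing, so it is a mixture of indicators of intervals $(0,R)$ with $R\le\infty$. It therefore suffices to prove
\begin{align}
\int_0^R\min(J(r\xi)^2,z^2)\,d\nu(r)\le Cz^{2-p}\tau^{p-1}\int_0^Rq(r\xi)\,d\nu(r)\label{ray}
\end{align}
for all $\xi$ and $R$. By monotone convergence we may assume $R<\infty$. After replacing $\xi$ by $R\xi$, we may assume $R=1$.

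Let $\varphi(y)=(1+y)^p-1$ for $y\ge0$. This function is concave and subadditive, and $\varphi(y)/y^p=(1+1/y)^p-(1/y)^p$ is nondecreasing. Treating $t\ge1$ and $t\le1$ separately, we get $\varphi(ty)\le(t+t^p)\varphi(y)$. We also have
\begin{align}
\int_0^1\min(r^2y^2,1)\,d\nu(r)\le C\varphi(y)\quad(y\ge0),\qquad\nu([1/y,1])\ge c\varphi(y)\quad(y\ge2).\label{phi}
\end{align}
Indeed, the integral is at most $Cpy^2$ for $y\le1$ and at most $C(p+y^p-1)$ for $y\ge1$, while $\varphi(y)\ge\max\{p\log(1+y),\,y^p-1\}$. For $y\ge2$ we have $\nu([1/y,1])\asymp y^p-1\ge p\log2$ and $\varphi(y)\le y^p-1+p$.

For $r\le1$ we have $J(r\xi)\le rJ(\xi)$. So the left side of (\ref{ray}) is at most
\begin{align*}
Cz^2\varphi\Big(\frac{J(\xi)}z\Big)&\le Cz^2\sum_{|\xi_j|>2}\Big(\frac{\tau h_j}z+\frac{\tau^ph_j^p}{z^p}\Big)\varphi(|\xi_j|)\\
&\le Cz^{2-p}\tau^{p-1}\sum_{|\xi_j|>2}\lambda_j\varphi(|\xi_j|).
\end{align*}
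The last step uses $z^{p-1}\le\tau^{p-1}$. Since $Q(r\xi_j)=\eta$ for $r\ge1/|\xi_j|$, the second part of (\ref{phi}) gives (\ref{ray}). \hfill$\Box$\\

\noindent
{\bf Proof of Theorem 2 under (\ref{A}).} Choose $c_1$ so that the exponential terms in Lemmas 1 and 2 are at most $e^{-c_1\sqrt s}$. Since $\theta\ge1$, condition (\ref{A}) gives $\Delta\le c_0p\tau$. Put $H=1+\Delta/(p\tau^2)$. For all small enough $c_0$, the two lemmas yield
\[
\cL(F_1)\ge c_2p\tau s^{p/2},\qquad\cL(F_2)\le Cp\tau^2Hs^{p/2},\qquad\cL(F_3)\le C\Delta s^{p/2},
\]
with $c_2$ and $C$ independent of $c_0$. Let $z^2=C_3\tau H$, where the absolute constant $C_3\ge1$ is so large that $z^{-2}\cL(F_2)\le\frac12c_2p\tau s^{p/2}$. Note that $z\ge\tau$.

By distinguishing whether or not $1-\cos v\le z^2$, we see that
\[
1-\cos v\le\min(v^2,z^2)+z^{-2}(1-\cos v)^2 .
\]
Multiply by $e^{-u}$ and apply $\cL$. Then use (\ref{split}), Lemma 3 and the bound $\int\min(r^2y^2,z^2)\,d\nu(r)\le Cz^{2-p}|y|^p$. The result is
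\[
\tfrac12c_2p\tau s^{p/2}\le\cL\big(e^{-u}\min(v^2,z^2)\big)\le Cz^{2-p}\big(\tau^p\|Bh\|_p^p+\tau^{p-1}\Delta s^{p/2}\big).
\]
Substituting the value of $z$ and $s=\tau\|h\|_2^2$, we obtain, with an absolute constant $C_4$,
\begin{align}
p\le C_4H^{1-p/2}\frac{\|Bh\|_p^p}{\|h\|_2^p}+C_4\Delta\Big(\frac H\tau\Big)^{1-p/2}.\label{last}
\end{align}
By (\ref{A}), $H\le2\tau^{\theta-2}$. Definition (\ref{theta}) is equivalent to
\begin{align}
\theta=(3-\theta)(1-p/2).\label{identity}
\end{align}
Hence the last term of (\ref{last}) is at most $2C_4c_0p$. Taking $c_0\le1/(4C_4)$ proves the claim with $C_0=\max(2,2C_4)$. \hfill$\Box$

\subsection{Proof under condition (\ref{B})}

Here $c$ and $C$ may depend on $p$. Let $h\ne0$ and $s'=\lfloor s/2\rfloor\ge s/3$. Sort the nonzero blocks of $h$ by decreasing norm and cut them into consecutive groups of $s'$ blocks, the last group possibly being smaller. After scaling, $h=\sum_lh_l\mathbf u_l$, where the $\mathbf u_l$ are orthonormal and block $s'$-sparse, and $1=h_1\ge h_2\ge\dots>0$.

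Put $M=\sum_lh_l^p$, so that $1\le\|h\|_2^2\le M$. The sorting gives $h_{l+1}^p\le(s')^{p/2-1}\|h_l\mathbf u_l\|_{2,p}^p$. Therefore
\[
M\le1+(K/s')^{1-p/2}\|h\|_2^p\le2(K/s')^{1-p/2}M^{p/2},\qquad\text{so}\qquad M\le12/\tau .
\]
Let $\beta=1+p/2$ and $\Lambda=LM^{4/p}$, where $L\ge2$ will be chosen in terms of $p$. With $c(p)=L^{-3/2}12^{-6/p}$, condition (\ref{B}) gives $\delta_s\le\Lambda^{-3/2}\le\min(\Lambda^{-\beta},1/2)$.

Choose a row index $i$ with probability $|(A\mathbf u_1)_i|^p/\|A\mathbf u_1\|_p^p$, and put $R_l=(A\mathbf u_l)_i/(A\mathbf u_1)_i$ for $l\ge2$. By (\ref{levy}),
\[
\E|G+y|^p-\E|G|^p=\int e^{-r^2/2}(1-\cos ry)\,d\nu(r)\ge c\min(y^2,|y|^p).
\]
Hence, for $1\le t\le\Lambda$,
\begin{align}
\E\min(|R_l/t|^2,|R_l/t|^p)&\le C\,\E\big[\|A(G\mathbf u_1+\mathbf u_l/t)\|_p^p-\|A(G\mathbf u_1)\|_p^p\big]\nonumber\\
&\le C\,\E\big[(G^2+t^{-2})^{p/2}-|G|^p\big]+C\delta_s\le Ct^{-\beta}.\label{tail}
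\end{align}
In the first step, rows with $(A\mathbf u_1)_i=0$ only increase the right side. The last step uses $(1+y^2)^{p/2}-1\le|y|^\beta$ and $\E|G|^{p-\beta}<\infty$.

Let $R_l'=R_l1_{\{|R_l|\le\Lambda\}}$ and $\beta'=1+p/3<\beta$. By (\ref{tail}), $\mathbb P(|R_l'|>t)\le Ct^{-\beta}$ for all $t\ge1$. Together with (\ref{tail}) at $t=\Lambda$, this gives
\[
\E|R_l'|^{\beta'}\le C,\qquad\E|R_l-R_l'|^p\le C\Lambda^{p/2-1}.
\]
The two vectors $\mathbf u_1\pm\mathbf u_l/\Lambda$ are block $s$-sparse and have equal norms. Rows with $(A\mathbf u_1)_i=0$ contribute equally to both images, so
\[
\big|\E|1+R_l/\Lambda|^p-\E|1-R_l/\Lambda|^p\big|\le C\delta_s .
\]
Also $\big||1+y|^p-|1-y|^p-2py1_{\{|y|\le1\}}\big|\le C\min(y^2,1)$. With (\ref{tail}), these two bounds yield $|\E R_l'|\le C\Lambda^{-p/2}$.

Put $W=1+\sum_{l\ge2}h_lR_l'$. Since $\sum_lh_l\le M$, we have $\E|W|^{\beta'}\le CM^{\beta'}$. For large $L$ we also have $\E W\ge1-CM\Lambda^{-p/2}\ge1/2$. H\"older's inequality between the exponents $p$ and $\beta'$ then gives
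\[
\E|W|^p\ge cM^{-\beta'(1-p)/(\beta'-1)}=cM^{2+p-3/p}\ge cM^{2-3/p}.
\]
On the other hand,
\[
\sum_{l\ge2}h_l^p\,\E|R_l-R_l'|^p\le CL^{p/2-1}M^{3-4/p}\le CL^{-1/2}M^{2-3/p}.
\]
These constants do not depend on $L$. For $L$ large, the $p$-triangle inequality therefore gives
\[
\|Ah\|_p^p\ge\frac12\,\E\Big|1+\sum_{l\ge2}h_lR_l\Big|^p\ge cM^{2-3/p}\ge c\,\tau^{3/p}\|h\|_2^p .
\]
This finishes the proof of Theorem 2. \hfill$\Box$

\section{Sharpness}

We now show that the exponent $\theta$ and the noise constant are optimal, and that (\ref{A}) reaches matrices outside the scope of (\ref{old}).

\begin{theorem}
Let $0<p\le1$, $d\ge1$, $1\le s\le k/2$ and $t=s/k$. In each statement below, a matrix $A$ exists for all large $n$ and has $m=O(\log n)$ rows when the other parameters are fixed.
\begin{enumerate}
\item[(i)] There is $A$ with $\delta_s\le3t^\theta$ whose kernel contains a nonzero block $k$-sparse vector.
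\item[(ii)] For $0<\delta<1$ there is $A$ with $\delta_s\le\delta$ such that every decoder has worst-case error at least
\[
4^{-1/p}m^{1/p-1/2}\Big(1+\frac{\delta}{2pt^2}\Big)^{1/p-1/2}\varepsilon
\]
over block $k$-sparse signals and noise of norm at most $\varepsilon$.
\item[(iii)] Given $\gamma>0$, there is an integer $L=L(p,\gamma)$ with the following property. Let $\kappa>0$, let $t$ be small enough, and let $k$ be large enough in terms of $t$. Then some $A$ satisfies (\ref{A}), while every scalar multiple of $A$ has
\[
1-\delta_k\le\kappa(1+\delta_1)\qquad\text{and}\qquad\delta_{Lk}\ge1 .
\]
If $\kappa\le\gamma/L$, no multiple of $A$ satisfies (\ref{old}) for any $a>1$.
\end{enumerate}
\end{theorem}

\noindent
{\bf Remark 6.} The vector in (i) gives the same measurements as $0$, so exact recovery fails for every $\omega$ and $\tilde T$. Hence, in the setting of Corollary 1 with $s\le k/2$, the best threshold for $\delta_s$ lies between $c\,p\,(s/k)^\theta$ and $3(s/k)^\theta$. For $\delta\ge e^{-c_1\sqrt s}$, part (ii) matches the constant $C_2$ obtained under (\ref{A}), up to a factor depending only on $p$ and $\gamma$. So there are two scales. The normalized noise constant $C_2/m^{1/p-1/2}$ stays bounded while $\delta_s\lesssim t^2$, and recovery persists while $\delta_s\lesssim t^\theta$.\\

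All three statements come from one construction.

\begin{lemma}
Let $k,k'\ge2s$, $t=s/k$, $t'=s/k'$, $0<\mu\le1$ and $n\ge k+k'$. There are a block $k$-sparse unit vector $h$, a block $k'$-sparse unit vector $h'$, and a matrix $A$ with $O(\log n)$ rows, such that
\[
\delta_s\le p(1/\mu-1)t^2+3(t')^\theta,\qquad0<\|Ah\|_p^p\le2\mu^{1-p/2},\qquad Ah'=0 .
\]
\end{lemma}

\noindent
{\bf Proof.} Let $\mathbf e_j$ be the first coordinate vector of block $j$. Take disjoint index sets $I,I'$ of sizes $k,k'$, and put
\[
h=k^{-1/2}\sum_{j\in I}\mathbf e_j,\qquad h'=(k')^{-1/2}\sum_{j\in I'}\mathbf e_j,\qquad\mu'=(t')^{2-\theta}.
\]
Let $Y$ equal $1/\mu$ with probability $\mu$ and $0$ otherwise, and define $Y'$ in the same way from $\mu'$. Let $G,G'$ be standard normal, let $g_\perp$ be standard Gaussian on $\{h,h'\}^\perp$, and let $j^*$ be uniform on $I'$. Take all of these independent, and define
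\[
\mathbf a_0=g_\perp+\sqrt Y\,Gh+\sqrt{Y'}\,G'h',\qquad\mathbf a=\mathbf a_0-\sqrt{k'Y'}\,G'\mathbf e_{j^*}.
\]
Then $\langle\mathbf a,h'\rangle=0$ and $\E|\langle\mathbf a,h\rangle|^p=\mu^{1-p/2}\E|G|^p$.

Let $x$ be a block $s$-sparse unit vector. Then $\langle x,h\rangle^2\le t\|x_I\|_2^2$ and $\langle x,h'\rangle^2\le t'\|x_{I'}\|_2^2$. Given $Y$ and $Y'$, the variable $\langle\mathbf a_0,x\rangle$ is centred normal with variance $1+Z$, where
\[
Z=(Y-1)\langle x,h\rangle^2+(Y'-1)\langle x,h'\rangle^2\ge-\tfrac12,\qquad\E Z=0 .
\]
On $[-1/2,\infty)$, the second derivative of $(1+z)^{p/2}$ is at most $2p$ in absolute value. Taylor's formula gives
\[
\Big|\frac{\E|\langle\mathbf a_0,x\rangle|^p}{\E|G|^p}-1\Big|\le p\,\E Z^2\le p(1/\mu-1)t^2+(t')^\theta .
\]
By H\"older's inequality and (\ref{identity}),
\[
\frac{\E|\langle\mathbf a-\mathbf a_0,x\rangle|^p}{\E|G|^p}=\Big(\frac{\mu'}{k'}\Big)^{1-p/2}\sum_{j\in I'}|\langle x,\mathbf e_j\rangle|^p\le(\mu't')^{1-p/2}=(t')^\theta .
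\]
Let $A$ have $m$ independent rows distributed as $(m\E|G|^p)^{-1/p}\mathbf a$. The last two bounds show that $\big|\E\|Ax\|_p^p-1\big|\le p(1/\mu-1)t^2+2(t')^\theta$.

It remains to pass from the mean to a realization. Fix a set $S$ of $s$ blocks. For $x,x'$ supported on $S$,
\[
\big||\langle\mathbf a,x\rangle|^p-|\langle\mathbf a,x'\rangle|^p\big|\le\|\mathbf a_S\|_2^p\,\|x-x'\|_2^p,
\]
and $\E\exp(\|\mathbf a_S\|_2^p)$ is bounded independently of $n$ and $S$. Apply Bernstein's inequality to the empirical means of $\|\mathbf a_S\|_2^p$ and of $|\langle\mathbf a,x\rangle|^p$, for $x$ in a sufficiently fine finite net of the unit sphere on $S$. It shows that $\big|\|Ax\|_p^p-\E\|Ax\|_p^p\big|\le(t')^\theta$ on that whole sphere, except with probability $C'e^{-c'm}$, where $c',C'$ do not depend on $n$ or $S$. There are at most $n^s$ sets $S$. Moreover, the law of $\|Ah\|_p^p$ does not depend on $n$, and this quantity tends to $\mu^{1-p/2}$ in probability as $m\to\infty$. So some realization with $m=O(\log n)$ has all the required properties. \hfill$\Box$\\

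\noindent
{\bf Proof of Theorem 3.} (i) Apply Lemma 4 with $\mu=1$ and $k'=k$.

(ii) Take $1/\mu=1+\delta/(2pt^2)$, and take $k'$ so large that $3(t')^\theta\le\delta/2$. Let $A_0$ be the matrix from Lemma 4, let $m_0$ be its number of rows, and put $E=\|A_0h\|_p^p$. Replace its $i$-th row by
\[
n_i=\max\{1,\lceil m_0|(A_0h)_i|^p/E\rceil\}
\]
copies of that row, each multiplied by $n_i^{-1/p}$. The new matrix $A$ has $m\le2m_0$ rows, and $\|Ax\|_p=\|A_0x\|_p$ for all $x$, so $\delta_s\le\delta$. Every entry of $Ah$ is at most $(E/m_0)^{1/p}$ in absolute value. Hence
\[
m^{1/p-1/2}\|Ah\|_2\le(2E)^{1/p}\le4^{1/p}\mu^{1/p-1/2}.
\]
Both signals $\pm\varepsilon h/\|Ah\|_2$ are consistent with $y=0$. Any decoder therefore errs by at least $\varepsilon/\|Ah\|_2$ on one of them.

(iii) Put $b=c_0p(k/K)^\theta$, which depends only on $p$ and $\gamma$. Condition (\ref{A}) reads $\Delta\le bt^\theta$. Choose $L$ with $3L^{-\theta}\le b/3$. Apply Lemma 4 with $k'=Lk$ and $\mu=3t^{2-\theta}/b$, where $t$ is so small that $\mu\le1$ and $4\mu^{1-p/2}\le\kappa$. Then $\delta_s\le\frac23bt^\theta\le\frac12$, and (\ref{A}) holds as soon as $e^{-c_1\sqrt{tk}}\le bt^\theta/3$.

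We have $Ah'=0$ and $\|Ah\|_p^p\le\kappa\|A\mathbf e_1\|_p^p$. Both relations survive rescaling, and they give the two stated inequalities. Suppose that a multiple of $A$ satisfied (\ref{old}). Then $\delta_{(a+1)k}<1$, so $a<L$, and
\[
\gamma(1+\delta_{ak})<L(1-\delta_k)\le L\kappa(1+\delta_{ak}).
\]
This is impossible if $\kappa\le\gamma/L$. \hfill$\Box$

\section{Conclusion}

The error bound of \cite{zy} for weighted mixed $\ell_2/\ell_p$ minimization holds under a block $p$-RIP condition of any order $s\ge2$. For $\log^2k\lesssim s\le k/2$, the best threshold for $\delta_s$ has order $(s/k)^{3(2-p)/(4-p)}$. We also determined the order of the noise constant, and showed that the low-order condition covers matrices that the earlier condition misses.

Three questions remain open. One is the exact constant in front of $(s/k)^\theta$, including its dependence on $p$ and on the weights. Another is the optimal exponent for $s$ below $\log^2k$, where we have only (\ref{B}). The last is whether the same exponent governs low-rank matrix recovery.

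\end{document}
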